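# Degree-Corrected Community Detection under Monotone Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree-corrected block model describes communities in networks whose nodes differ widely in popularity. A monotone adversary tests whether an algorithm has overfitted to such a model: it adds edges within communities and deletes edges between them. Optimal algorithms are known for degree heterogeneity and for monotone adversaries separately, but the standard remedies for each difficulty fail under the other. We determine when both can be handled at once. For communities of nearly equal size, we give a polynomial-time algorithm that withstands every monotone adversary without knowing the node weights, which may be heavy-tailed. It attains the minimax error exponent and the exact recovery threshold of the model with no adversary. For unequal sizes, we prove that no estimator is consistent, although a short list containing an accurate clustering can still be found in polynomial time.

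## 1 Introduction

Community detection is the task of dividing the nodes of a graph into densely connected groups, such as circles of friends in a social network or research areas in a citation network. Much of its theory concerns the stochastic block model, in which all nodes of a community behave alike. Real networks depart from this model, and two lines of work address the mismatch.

The *degree-corrected block model* [1, 2] gives every node an unknown weight that scales its degree. Gao, Ma, Zhang and Zhou [3] found its minimax error rate and attained it in polynomial time. In the *semirandom model* [4, 5], an adversary makes any number of seemingly helpful changes to the graph. When all nodes have the same weight, semidefinite programs withstand these changes with no loss in the error exponent [6, 7].

To our knowledge, it has remained open whether any estimator, even an inefficient one, is consistent when both features are present. The obstacle is that degree correction relies on the observed degrees, which the adversary can inflate. The robust programs ignore degrees, and may therefore separate popular nodes from unpopular ones instead of separating the communities.

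We resolve this question with a convex program that searches for the partition and the logarithms of the weights together. For communities of equal size, the unknown weights cancel in its analysis, and every feasible point is close to the true partition. A second program then reaches the optimal error exponent.

We next turn to communities of unequal size. Here two very different partitions can produce the same distribution of graphs, so consistent recovery is impossible. We show that this ambiguity can be reduced to a short list of candidates.

In summary, a monotone adversary does not change the error exponent when the communities are balanced, and it makes the problem unidentifiable when they are not.

## 2 Background on Block Models

We first fix notation. Each node $u\in[n]$ has a label $z_u\in[k]$ and a weight $\theta_u>0$, where $k\ge2$. The community $C_a=\{u:z_u=a\}$ has size $n_a$, and $n_{\min}=\min_a n_a$. We write $\theta(S)=\sum_{u\in S}\theta_u$ and $\Theta_{uv}=\theta_u\theta_v$. The error $\mathrm{err}(\hat z,z)$ is the fraction of misclassified nodes, minimized over permutations of the labels. The all-ones matrix is $J$, the entrywise product is $\circ$, and the relation $\le$ and the norm $\|\cdot\|_1$ on matrices are entrywise.

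**Degree-corrected block model.** Let $P_{uv}=p\,\Theta_{uv}$ if $z_u=z_v$, and $P_{uv}=q\,\Theta_{uv}$ otherwise. The graph $A$ contains each edge $\{u,v\}$, $u\neq v$, independently with probability $P_{uv}$. We assume throughout that $1/n\le p\le 1/2$, that $p\theta_u^2\le1/2$ for all $u$, and that
$$q\le\rho p,\qquad \rho=1-\lambda,\qquad 0<\lambda\le 1/2 .$$

**Monotone adversary.** A *monotone modification* $G$ of $A$ is obtained by adding edges within communities and deleting edges between them. The algorithm observes only $G$. Our guarantees hold for all such $G$ simultaneously, so the adversary may know $A$, $z$ and $\theta$.

**Minimax rate.** For $0\le\varepsilon<1$, define
$$R_\varepsilon=\frac1n\sum_{u=1}^n\exp\Big(-(1-\varepsilon)\,\theta_u\,n_{\min}(\sqrt p-\sqrt q)^2\Big).$$
By Jensen's inequality, $R_\varepsilon\le R_0^{1-\varepsilon}$. Suppose that $k$ is fixed, the sizes are $n/k\pm1$, and the mean weight in each community is within $1\pm\delta_n$, where $\delta_n\to0$. Gao et al. [3, Theorem 2] prove that, with no adversary, every estimator has worst-case expected error at least $R_0^{1+o(1)}$. Their conditions are $R_0\to0$, $p/q=O(1)$, $p\max_u\theta_u^2\to0$, $\log(1/\delta_n)=o(\log(1/R_0))$, and a condition ensuring that the parameter space is nonempty (their Condition N).

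**Earlier algorithms.** Without an adversary, degree-corrected models can be clustered by likelihood and modularity methods [8, 9, 10], or by spectral initialization and neighbor voting [3]. Qian, Chen and Minca [11] also allow a limited number of outlier nodes, but the edges among the other nodes must follow the model.

With equal weights, the exact recovery threshold is attained against monotone adversaries even for unequal community sizes [12, 13]. Optimal error exponents against such adversaries are obtained in [6, 7], and recent work treats a bounded number of arbitrary corruptions [14, 15]. The monotone guarantees transfer to our model only if every within-community probability exceeds every between-community probability. This fails once the weights vary enough. In the other direction, Bhaskara et al. [16] show that monotone changes can make degree-normalized spectral clustering inconsistent.

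## 3 Two Desirable Properties of Clustering Methods

We illustrate the difficulty with two communities, using expected edge counts. Split them into four equal groups, $C_1=S_1\cup T_1$ and $C_2=S_2\cup T_2$. We compare the true bisection with the false bisection $\{S_1\cup S_2,\ T_1\cup T_2\}$.

**Property 1.** *Degree tolerance* requires consistency for arbitrary weights that are bounded above and below.

**Example.** Let $p=2q$, with weight $1/4$ on $S_1\cup S_2$ and $7/4$ on $T_1\cup T_2$. In units of $q(n/4)^2$, the true bisection cuts $4$ and the false one cuts $21/8$. Thus minimum bisection is not degree tolerant.

**Property 2.** *Monotone robustness* requires that consistency survive every monotone modification.

**Example.** Let all weights equal one and $p=2q\to0$, and let the adversary turn each of $S_1$ and $T_1$ into a clique. Almost all edges now lie in these two cliques. Modularity tends to $0$ for the true bisection and to $1/2$ for the false one. The normalized cut tends to $1/3$ for the true bisection and to $0$ for the false one. Both criteria prefer the false bisection.

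There is a comparison that succeeds in both examples. Let $e(S,T)$ be the expected number of edges between $S$ and $T$. For any weights and any monotone adversary,
$$\sqrt{e(S_1,S_2)\,e(T_1,T_2)}\ \le\ \frac qp\,\sqrt{e(S_1,T_1)\,e(S_2,T_2)} .\tag{1}$$
Indeed, each group's total weight appears once on each side, and the adversary can only widen the gap.

Geometric means have been used for related purposes. The condition $B_{12}<\sqrt{B_{11}B_{22}}$ on a connectivity matrix $B$ appears in the consistency theory of modularity [8]. Mironov and Prokhorenkova [17] compare between-class edge counts with geometric means of within-class counts, which gives a monotone homophily score with a constant baseline when the labels are known. Our task is to make a comparison of this kind usable in a convex search over unknown labels.

## 4 An Algorithm with Both Properties

### 4.1 A Convex Program with Logarithmic Weights

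Fix $L\ge2$ and an integer $m\ge1$. A *core* is a set $K$ with exactly $m$ nodes from each community, all of weight in $[1/L,L]$. The quantity $\delta=1-km/n$ accounts for both size imbalance and extreme weights.

We use the factorization norm
$$\gamma_2(D)=\min\Big\{\max_u\|a_u\|\,\max_v\|b_v\|:\ D_{uv}=\langle a_u,b_v\rangle\Big\}$$
and its dual norm $\gamma_2^*$. Both are computable by semidefinite programming [18].

Put $\ell=2\log L$ and $\tau(s)=10Ln\sqrt{ns}$. For a guess $s$ of $p$, the program $\mathcal P(s)$ asks for a vector $\phi$ and symmetric matrices $X,Y,\Phi,\Psi,W,Z,E,F$. With $N=J-X-Y$, its constraints are:

- **(P1)** $X,Y,N\ge0$, $\ X\mathbf 1\le m\mathbf 1$, $\ \langle J,X\rangle=km^2$, $\ \langle J,Y\rangle=k(k-1)m^2$.
- **(P2)** $|\phi_u|\le\ell/2$, $\ |\Phi|\le\ell X$, $\ |\Psi|\le\ell Y$, $\ |\Phi_{uv}+\Psi_{uv}-\phi_u-\phi_v|\le\ell N_{uv}$, $\ \langle J,\Phi\rangle=2m\sum_u\phi_u$.
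- **(P3)** $W_{uv}\ge X_{uv}e^{\Phi_{uv}/X_{uv}}$ and $Z_{uv}\ge Y_{uv}e^{-\Psi_{uv}/Y_{uv}}$. A right-hand side is $0$ if its denominator is $0$.
- **(P4)** $sW\le G\circ X+E$ and $G\circ Z\le\rho sY+F$.
- **(P5)** $\gamma_2(X)\le1$, $\ \gamma_2(Z)\le2L^2$, $\ \gamma_2^*(E)\le\tau(s)$, $\ \gamma_2^*(F)\le2L^2\tau(s)$.

The program is convex, since the functions in (P3) are perspectives of the exponential.

The algorithm uses this program with $2L$ in place of $L$. It finds the largest $s=4^j/n\le1$, with integer $j\ge0$, for which $\mathcal P(s)$ is feasible, and takes any feasible point. It then forms $k$ clusters greedily. At each step, among the balls $\{v:\|X_u-X_v\|_1\le m/2\}$ around the rows of $X$, it picks one with the most unassigned nodes and makes those nodes a cluster. Any remaining nodes are labeled arbitrarily.

**Interpretation.** The matrices $X$ and $Y$ indicate the core pairs that a candidate partition joins and separates. The candidate must supply its own weights $\theta'_u=e^{\phi_u}$. Up to noise, (P4) says that the density of $G$ is at least $s\theta'_u\theta'_v$ on joined pairs and at most $\rho s\theta'_u\theta'_v$ on separated pairs.

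Consider the ratio $s\theta'_u\theta'_v/(p\theta_u\theta_v)$. It must be at least $1/\rho$ on wrongly separated pairs and at most $\rho$ on wrongly joined pairs. With equal sizes, every node lies in equally many pairs of the two kinds. The geometric means of the ratio over the two kinds therefore coincide, which is a contradiction. This extends (1) to $k$ communities. The cancellation is linear in the logarithms, so it survives convex relaxation.

**Theoretical guarantees.** The following theorem is proved in Appendix B.

**Theorem 4.1.** *Suppose a core exists. With probability at least $1-e^{-n/4}$, for every monotone modification $G$, the algorithm returns $\hat z$ with*
$$\mathrm{err}(\hat z,z)\le\frac{Ck^2}{\lambda}\left(\frac{L^5}{\sqrt{np}}+\delta\log L\right),$$
*where $C$ is an absolute constant. The algorithm uses only $G,k,m,L,\lambda$.*

For fixed $k$, equal sizes and bounded weights, taking $\lambda=\min\{1-q/p,\,1/2\}$ gives consistency whenever $n(p-q)^2/p\to\infty$. This condition is needed even with equal weights and no adversary [19].

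### 4.2 Reaching the Optimal Error Exponent

Suppose that $\tilde z$ has error at most a small constant $\eta$. Let $\tilde n_a$ be its community sizes and put $w_a=\min_b\tilde n_b/\tilde n_a$. Starting from $y=\tilde z$, we repeat the following *refinement round* $n$ times.

Set $\omega_u=w_{y_u}$. Over numbers $x_{ua}$ and positive semidefinite matrices $H\ge0$ indexed by $[n]\times[k]$, solve
$$\begin{aligned}\text{maximize}\quad&\sum_{u,v}G_{uv}\,\omega_u\omega_v\sum_aH_{ua,va}\\ \text{subject to}\quad&\sum_ax_{ua}=1,\qquad\sum_bH_{ua,vb}=x_{ua},\qquad\sum_vH_{ua,v\tilde z_v}\ge(1-\eta)n\,x_{ua},\end{aligned}\tag{2}$$
where each constraint holds for all values of its free indices. Then set $y_u=\arg\max_ax_{ua}$.

The weights $w_a$ implement the normalized neighbor counts of [3]. Voting node by node is unsafe, because the adversary can join the misclassified nodes of a community into a clique. Program (2) can move such a set together. Robust boosting by semidefinite programming was developed in [7], and the last constraint is a Lovász–Schrijver lift [20] of closeness to $\tilde z$.

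**Definition 1.** Fix $k$, $\lambda$, and constants $\beta,\theta_0\in(0,1]$ and $\alpha,M>0$. A model is *$\delta_0$-regular* if, for all $a$ and $u$,
$$n_a\ge\beta n,\qquad\theta_u\ge\theta_0,\qquad\frac1n\sum_v\theta_v^{1+\alpha}\le M,\qquad\Big|\frac{\theta(C_a)}{n_a}-1\Big|\le\delta_0 .$$

The last condition is the normalization of [3]. The moment condition allows power laws with any exponent above $2$, subject to $p\theta_u^2\le1/2$.

**Theorem 4.2.** *Fix the constants of Definition 1 and $\varepsilon\in(0,1)$. There are constants $\delta_0,d_0,C>0$ and a polynomial-time algorithm with the following property. Suppose the model is $\delta_0$-regular, $np\ge d_0$, and $n_{\min}\ge(1-\delta_0)n/k$. Then, with probability at least $1-C/(np)$, for every monotone modification $G$,*
$$\mathrm{err}(\hat z,z)\le R_\varepsilon .$$
*The algorithm does not use $p$, $q$ or $\theta$.*

The proof is in Appendix C. Since $\varepsilon$ is arbitrary, the exponent is the minimax exponent of Section 2. Like the polynomial-time guarantee of [3], the bound holds in probability.

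For logarithmic degrees we obtain a sharp threshold, proved in Appendix D.

**Corollary 4.3.** *Let $k$ be fixed and the labels be independent and uniform. Independently, let the weights be i.i.d. from a fixed law with mean $1$, finite third moment and essential infimum $\theta_0>0$. Let $p=\bar p\log n/n$ and $q=\bar q\log n/n$ for constants $\bar p>\bar q>0$.*

1. *If $\theta_0(\sqrt{\bar p}-\sqrt{\bar q})^2>k$, a polynomial-time algorithm recovers the partition exactly with probability $1-o(1)$, against every monotone adversary.*
2. *If $\theta_0(\sqrt{\bar p}-\sqrt{\bar q})^2<k$, every estimator fails to do so with probability $1-o(1)$, even with known weights and no adversary.*

**Computing the estimator.** All our programs have polynomially many, polynomially bounded variables. Of (P3), the proof needs only the tangent inequalities $e^{-t}W_{uv}\ge(1-t)X_{uv}+\Phi_{uv}$ and $e^tZ_{uv}\ge(1+t)Y_{uv}-\Psi_{uv}$ for $|t|\le7\log L$. The most violated of these can be found in closed form. The ellipsoid method thus gives exponentially small constraint violations and optimality gaps in polynomial time. Our estimates are stable under such errors, so we write the proofs for exact solutions.

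## 5 Communities of Unequal Size

With equal weights, unequal sizes are no obstacle to robust recovery [13]. With unknown weights they are, and we can identify exactly which models remain recoverable.

Fix positive proportions $\pi_1,\dots,\pi_k$ and a symmetric matrix $B$ with positive entries. Let $n_a/n\to\pi_a$, and let the edge probabilities be $p\,\theta_u\theta_vB_{z_uz_v}$, where $p\to0$ and $np\to\infty$.

**Definition 2.** The pair $(\pi,B)$ is *robustly recoverable* if, for every fixed $L$, some estimator has error tending to zero in probability, uniformly over $z$, over $\theta\in[1/L,L]^n$, and over monotone adversaries. The estimator may know $L$, $p$, $B$ and the sizes.

**Theorem 5.1.** *The pair $(\pi,B)$ is robustly recoverable if and only if*
$$\pi_1=\dots=\pi_k\qquad\text{and}\qquad B_{ab}<\sqrt{B_{aa}B_{bb}}\quad\text{for all }a\ne b .$$
*In that case, recovery is possible in polynomial time.*

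The proof is in Appendix E. For the model of Section 2 with a fixed ratio $q/p>0$, the counterexample has mean weight exactly one in every community. Hence the balance assumption cannot be removed from Theorem 4.2.

The assumption can be removed if we allow several answers, as in list-decodable learning [21].

**Theorem 5.2.** *In the setting of Theorem 4.2, drop the assumption $n_{\min}\ge(1-\delta_0)n/k$. A polynomial-time algorithm returns $O(\log n)$ labelings such that, with probability at least $1-C/(np)$, for every monotone modification $G$, one of them has error at most $R_\varepsilon$. If $p$ is known, the list has constant size.*

The proof is in Appendix F.

## 6 Conclusion

We have characterized the degree-corrected block models that can be recovered under a monotone adversary. For balanced communities, a polynomial-time algorithm attains the error exponent and exact recovery threshold of the unperturbed model. For unbalanced communities, no single answer can be consistent, but a short list suffices.

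Two questions remain. Our sharp exponent requires fixed $k$ and $q/p$ bounded away from one, while Theorem 4.1 needs neither restriction, and it would be interesting to close this gap. Also, the list size in Theorem 5.2 depends very poorly on the constants, and we do not know the smallest possible size.

## References

[1] A. Dasgupta, J. Hopcroft, F. McSherry. Spectral analysis of random graphs with skewed degree distributions. FOCS, 2004.

[2] B. Karrer, M. Newman. Stochastic blockmodels and community structure in networks. Phys. Rev. E, 2011.

[3] C. Gao, Z. Ma, A. Zhang, H. Zhou. Community detection in degree-corrected block models. Ann. Statist., 2018. arXiv:1607.06993.

[4] A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. J. Algorithms, 1995.

[5] U. Feige, J. Kilian. Heuristics for semirandom graph problems. J. Comput. Syst. Sci., 2001.

[6] Y. Fei, Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635.

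[7] A. Liu, A. Moitra. Minimax rates for robust community detection. FOCS, 2022.

[8] Y. Zhao, E. Levina, J. Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. Ann. Statist., 2012.

[9] Y. Chen, X. Li, J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. Ann. Statist., 2018.

[10] L. Arts. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

[11] X. Qian, Y. Chen, A. Minca. Clustering degree-corrected stochastic block model with outliers. arXiv:1906.03305.

[12] B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. IEEE Trans. Inf. Theory, 2016.

[13] A. Perry, A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605.

[14] J. Ding, Y. Hua, K. Lindberg, D. Steurer, A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.

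[15] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[16] A. Bhaskara, A. Jha, M. Kapralov, N. Manoj, D. Mazzali, W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

[17] M. Mironov, L. Prokhorenkova. Revisiting graph homophily measures. LoG, 2024.

[18] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. CCC, 2008.

[19] A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. Ann. Statist., 2016.

[20] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim., 1991.

[21] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[22] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Relat. Fields, 2016.

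[23] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Struct. Algorithms, 2017.

[24] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

## A Preliminary Facts

**Norms.** We use three standard facts [18]:
$$\gamma_2(D\circ D')\le\gamma_2(D)\gamma_2(D'),\qquad\gamma_2(xy^\top)=\|x\|_\infty\|y\|_\infty,\qquad\gamma_2^*(D)\le2\max_{x,y\in\{\pm1\}^n}x^\top Dy .$$
The last is Grothendieck's inequality. By duality, the first gives $\gamma_2^*(D\circ D')\le\gamma_2^*(D)\gamma_2(D')$.

**Two reductions.** These are used in Appendix B and in the construction of the list in Appendix F.

First, we may assume $q=\rho p$. Indeed, $A$ can be coupled as a monotone modification of a graph with this larger value of $q$, and monotone modifications compose.

Second, replacing $(p,q,\theta)$ by $(p/c^2,q/c^2,c\theta)$ does not change the model. For some $c\in[1,2)$ this makes $np$ a power of $4$, and it maps $[1/L,L]$ into $[1/(2L),2L]$. This is why the algorithm uses $2L$. We rename $2L$ as $L$, which affects only constants.

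The next lemma follows the argument of [22].

**Lemma A.1.** *Let $K$ be a fixed set of nodes of weight at most $L$. Let $\Xi$ equal $A-P$ on $K\times K$ and zero elsewhere. With probability at least $1-e^{-n/4}$, we have $\gamma_2^*(\Xi)\le\tau(p)$.*

**Proof.** Fix $x,y\in\{\pm1\}^n$. The off-diagonal part of $x^\top\Xi y$ is a sum of independent centered terms, each bounded by $2$, with total variance at most $2n^2pL^2$. Put $t=4Ln\sqrt{np}$, and note that $t\le4n^2pL^2$. By Bernstein's inequality, the sum exceeds $t$ with probability at most
$$\exp\Big(-\frac{t^2}{(28/3)n^2pL^2}\Big)=e^{-12n/7}.$$
A union bound over the $4^n$ pairs gives failure probability at most $e^{-n/4}$. The diagonal contributes at most $n\le Ln\sqrt{np}$. Grothendieck's inequality completes the proof. ∎

## B Proof of Theorem 4.1

Apply both reductions, fix a core $K$, and assume the event of Lemma A.1. Let $X^*$ and $Y^*$ indicate the pairs in $K\times K$ with equal and different labels, respectively. Put $N^*=J-X^*-Y^*$, $W^*=X^*\circ\Theta$ and $Z^*_{uv}=Y^*_{uv}/\Theta_{uv}$. We have $\gamma_2(X^*)\le1$. Since $Y^*=\mathbf 1_K\mathbf 1_K^\top-X^*$, we also have $\gamma_2(Z^*)\le2L^2$.

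**Feasibility.** Take $X^*,Y^*,W^*,Z^*$, and let $\phi_u=\log\theta_u$ on $K$ and $\phi_u=0$ elsewhere. Set
$$\Phi_{uv}=X^*_{uv}(\phi_u+\phi_v),\quad\Psi_{uv}=Y^*_{uv}(\phi_u+\phi_v),\quad E=-\Xi\circ X^*,\quad F=\Xi\circ Z^* .$$
Then (P1)–(P3) hold by construction, and (P5) holds at $s=p$ by Lemma A.1. For (P4), monotonicity gives
$$pW^*=A\circ X^*+E\le G\circ X^*+E,\qquad G\circ Z^*\le A\circ Z^*=\rho pY^*+F .$$
So $\mathcal P(p)$ is feasible, and the algorithm selects $s=rp$ with $r\ge1$. From now on, unstarred variables denote its feasible point.

**Upper bounds.** Define
$$\Delta_1=\langle X^*,Y\rangle,\quad\Delta_2=\langle Y^*,X\rangle,\quad S_1=\langle W^*,Z\rangle,\quad S_2=\langle Z^*,W\rangle .$$
Thus $\Delta_1$ is the mass of wrongly separated pairs and $\Delta_2$ is the mass of wrongly joined pairs. Since $Z\ge0$ and $G\ge A$ within communities,
$$pS_1=\langle P,X^*\circ Z\rangle\le\langle G\circ Z,X^*\rangle+2L^2\tau(p)\le\rho s\Delta_1+4L^2\tau(s).$$
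Since $G\le A$ between communities,
$$sS_2\le\langle G,X\circ Z^*\rangle+2L^2\tau(s)\le\langle P,X\circ Z^*\rangle+4L^2\tau(s)=\rho p\Delta_2+4L^2\tau(s).$$
Put $\zeta=4L^2\tau(s)/p=40L^3\sqrt r\,n^2/\sqrt{np}$. Dividing the two bounds by $s$ and $p$, respectively, gives
$$S_1/r\le\rho\Delta_1+\zeta,\qquad rS_2\le\rho\Delta_2+\zeta .\tag{3}$$

**Cancellation of the weights.** Let $g_u=\log\theta_u-\frac12\log r$ on $K$, and $g_u=0$ elsewhere. By (P3) and $e^x\ge1+x$,
$$e^{g_u+g_v}Z_{uv}\ge Y_{uv}(1+g_u+g_v)-\Psi_{uv},\qquad e^{-g_u-g_v}W_{uv}\ge X_{uv}(1-g_u-g_v)+\Phi_{uv}.$$
Sum the first inequality against $X^*$ and the second against $Y^*$. With $D=Y^*\circ X-X^*\circ Y$, this gives
$$S_1/r+rS_2\ge\Delta_1+\Delta_2+\big(\langle Y^*,\Phi\rangle-\langle X^*,\Psi\rangle\big)-2g^\top D\mathbf 1 .\tag{4}$$

We bound the last two terms. By (P1), $\langle J,N\rangle=\langle J,N^*\rangle=n^2-k^2m^2\le2\delta n^2$. By (P2) and $X^*\mathbf 1=m\mathbf 1_K$,
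$$\begin{aligned}\langle Y^*,\Phi\rangle-\langle X^*,\Psi\rangle&=\langle J,\Phi\rangle-\langle N^*,\Phi\rangle-\langle X^*,\Phi+\Psi\rangle\\&\ge2m\sum_{u\notin K}\phi_u-4\ell\delta n^2\ \ge\ -5\ell\delta n^2 .\end{aligned}$$

Next, $D=X-X^*+X^*\circ N-X\circ N^*$. By (P1), both $X\mathbf 1$ and $X^*\mathbf 1$ are at $\ell_1$-distance $m\delta n$ from $m\mathbf 1$. Hence $\|D\mathbf 1\|_1\le5\delta n^2$. Also $2\|g\|_\infty\le\ell+\log r$. Combining (3) and (4),
$$\lambda(\Delta_1+\Delta_2)\le2\zeta+5(2\ell+\log r)\,\delta n^2 .\tag{5}$$

**The unknown scale.** Put $\eta_0=(L^5/\sqrt{np}+\delta\log L)/\lambda$. If $r\le2L^4$, then (5) gives $\Delta_2=O(\eta_0n^2)$.

Suppose instead that $r>2L^4$. By (P2) and (P3), $W\ge X/L^2$, so $S_2\ge\Delta_2/L^4$. The second inequality in (3) then gives
$$\Delta_2\le2L^4\zeta/r=O(L^5n^2/\sqrt{np}).$$

Now $0\le X\le J$ and $\langle J,X\rangle=\langle J,X^*\rangle$. In both cases, therefore,
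$$\|X-X^*\|_1=2\langle X,J-X^*\rangle\le2\Delta_2+4\delta n^2=O(\eta_0n^2).$$

**Rounding.** We may assume that $k^2\eta_0$ is below a small absolute constant, since otherwise the claim is trivial. In particular, $m\ge n/(2k)$. Call $u$ *good* if $u\in K$ and $\|X_u-X^*_u\|_1<m/4$. The number $b$ of other nodes satisfies
$$b\le\delta n+4\|X-X^*\|_1/m=O(k\eta_0n),\qquad\text{so}\qquad b<m/4 .$$
Good rows from one community are at distance less than $m/2$. Good rows from different communities are at distance more than $3m/2$. Thus each ball contains good nodes of at most one community, and a ball with a good center contains all good nodes of that community.

We show by induction that each cluster contains at least $m-2b$ good nodes of a previously unused community. At each step, an unused community offers a ball with at least $m-b$ unassigned nodes. A ball with no good node of an unused community has at most $2b+b<m-b$ unassigned nodes. So the new cluster meets the good nodes of an unused community. By the greedy choice, its size is at least the number of good nodes in that community, which proves the claim.

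Summing these sizes, the clusters cover at least $n-b$ nodes. At least $n-2b$ of them are good, and these are labeled correctly. The error is at most $2b/n$. ∎

## C Proof of Theorem 4.2

Constants in this section may depend on $\varepsilon$ and on the constants of Definition 1. We take $\delta_0\le1$, so $\theta([n])\le2n$. Since $n\ge np\ge d_0$, we may assume that $n$ is large.

### C.1 Edges Within Small Sets

We use the following case of [23, Theorem 1.1]. Let $\tilde A$ be an Erdős–Rényi graph on $n'$ nodes with edge probability $d/n'$. With probability at least $1-1/n'$, the following holds. If deleting the edges at some set of at most $10n'/d$ nodes leaves a graph $\tilde A'$ of maximum degree $d'$, then $\|\tilde A'-\mathbb E\tilde A\|_{\rm op}\le C(\sqrt d+\sqrt{d'})$.

**Lemma C.1.** *There is a constant $C_1$, independent of $\eta$, such that the following holds with probability at least $1-1/n-3e^{-4np}$. Let $f\in[0,1]^n$, and let $Q$ be positive semidefinite with $0\le Q_{uv}\le f_u$ and $\sum_vQ_{uv}\le6\eta nf_u$. For all such $f$ and $Q$,*
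$$\langle A,Q\rangle\le C_1\big(\eta^{\alpha/(1+\alpha)}np+\sqrt{np}\big)\sum_u\theta_uf_u+2ne^{-2np}.$$

**Proof.** Replace each node $u$ by $r_u=\lceil\theta_u\rceil\le2\theta_u/\theta_0$ copies. This gives $n'\in[n,3n]$ copies in total. Let $\tilde A$ be an Erdős–Rényi graph on the copies with edge probability $2p$, so that $d=2pn'\in[2np,6np]$. Some copy of $u$ is adjacent to some copy of $v$ with probability at least $1-e^{-2p\Theta_{uv}}\ge p\Theta_{uv}$, because $p\Theta_{uv}\le1/2$. We can therefore couple the graphs so that every edge of $A$ has a copy in $\tilde A$.

Let $h$ be the total degree of the copies whose degree exceeds $10d$. We have $x\mathbf 1\{x>10d\}\le e^{x-5d}$ and $\mathbb Ee^{\deg}\le e^{(e-1)d}$, so $\mathbb Eh\le3ne^{-6np}$. Thus $h\le ne^{-2np}$ with probability at least $1-3e^{-4np}$. On this event there are at most $10n'/d$ such copies. Delete their edges and apply the cited theorem.

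Let $\tilde Q$ be obtained from $Q$ by repeating rows and columns for the copies. It is positive semidefinite, with entries in $[0,1]$. Hence
$$\langle A,Q\rangle\le\langle\tilde A,\tilde Q\rangle\le2p\sum_{u,v}r_ur_vQ_{uv}+C\sqrt{np}\sum_ur_uf_u+2h .$$
Finally, Hölder's inequality gives $\sum_v\theta_vQ_{uv}\le f_u(Mn)^{1/(1+\alpha)}(6\eta n)^{\alpha/(1+\alpha)}$. ∎

### C.2 Margins of Individual Nodes

Let $d_a(u)$ be the number of neighbors of $u$ in $C_a$ in the graph $A$, and let $w_a^*=n_{\min}/n_a$. For $\xi\in(0,1/2)$, define
$$\mu_u=\min_{b\ne z_u}\big[(1-\xi)w^*_{z_u}d_{z_u}(u)-(1+\xi)w_b^*d_b(u)\big].$$
These margins do not depend on the adversary.

**Lemma C.2.** *There are constants $\xi,c>0$ such that the following holds for $\delta_0\le\xi/2$ and large $n$. With $\sigma=cnp$ and $U=\sum_u(\sigma\theta_u-\mu_u)_+$, we have $\mathbb EU\le(2k/\lambda)\,nR_\varepsilon$.*

**Proof.** Put $I=n_{\min}(\sqrt p-\sqrt q)^2\ge\lambda^2n_{\min}p/4$. Define $t$ by $e^{-t}=\max\{\sqrt{q/p},\varepsilon/4\}$. Then $\lambda/2\le t\le t_1:=\log(4/\varepsilon)$.

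Fix $u\in C_a$ and $b\ne a$, and let $\mu_{ub}$ be the corresponding bracket in the definition of $\mu_u$. The moment condition gives $\max_v\theta_v=o(n)$. Hence $\theta(C_a)-\theta_u\ge(1-\xi)n_a$ and $\theta(C_b)\le(1+\xi)n_b$.

A Bernoulli variable $\chi$ satisfies $\log\mathbb Ee^{x\chi}\le(e^x-1)\mathbb E\chi$. Also, $e^{wx}-1\le w(e^x-1)$ for $w\in[0,1]$. Therefore
$$\begin{aligned}\log\mathbb Ee^{-t\mu_{ub}}&\le\theta_un_{\min}\Big[p(1-\xi)\big(e^{-t(1-\xi)}-1\big)+q(1+\xi)\big(e^{t(1+\xi)}-1\big)\Big]\\&\le\theta_un_{\min}\big[-p(1-e^{-t})^2+C_\varepsilon\xi p\big],\end{aligned}$$
where we used $q\le pe^{-2t}$ and $t\le t_1$.

We have $1-e^{-t}\ge(1-\varepsilon/4)(1-\sqrt{q/p})$. So, for small enough $\xi$, the last expression is at most $-(1-3\varepsilon/4)\theta_uI$. Take $c=\varepsilon\beta\lambda^2/(16t_1)$, so that $t\sigma\le\varepsilon I/4$. The inequality $x_+\le e^{tx}/t$ now gives
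$$\mathbb E(\sigma\theta_u-\mu_{ub})_+\le(2/\lambda)e^{-(1-\varepsilon)\theta_uI}.$$
Sum over $u$ and $b$. ∎

### C.3 Analysis of the Refinement

**Proposition C.3.** *There are constants $\eta,d_0,C>0$ with the following property. Suppose the model is $(\xi/2)$-regular and $np\ge d_0$. With probability at least $1-C/(np)$, for every monotone modification $G$ and every $\tilde z$ with $\mathrm{err}(\tilde z,z)\le\eta$, the refinement returns a labeling with error at most $R_\varepsilon$.*

**Proof.** Rename the labels so that $\tilde z$ and $z$ differ on at most $\eta n$ nodes. Choose $\eta$ small and $d_0$ large so that:

- $(1-\xi)w_a^*\le w_a\le(1+\xi)w_a^*$ for all $a$, which implies $w_a\in[\beta/2,1]$;
- the coefficient of $\sum_u\theta_uf_u$ in Lemma C.1 is at most $\beta\sigma/32$.

Assume the event of that lemma. Consider a round whose current error set $\mathcal B=\{u:y_u\ne z_u\}$ has at most $4\eta n$ nodes. For the optimizer of (2), define
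$$e_u=1-x_{uz_u},\qquad Q_{uv}=\sum_{a\ne z_u,\ b\ne z_v}H_{ua,vb},\qquad T_{uv}=\sum_aH_{ua,va}.$$

**Consequences of the constraints.** The matrix $Q$ is positive semidefinite, and $0\le Q_{uv}\le e_u$. If $\tilde z_v=z_v$, then
$$Q_{uv}=\sum_{a\ne z_u}(x_{ua}-H_{ua,v\tilde z_v}).$$
The right-hand side is nonnegative for every $v$, and by the last constraint its sum over all $v$ is at most $\eta ne_u$. The nodes with $\tilde z_v\ne z_v$ contribute at most $\eta ne_u$ more. Hence $\sum_vQ_{uv}\le2\eta ne_u$.

Summing the last constraint over $a$ gives $\sum_vx_{v\tilde z_v}\ge(1-\eta)n$, so $\sum_ve_v\le2\eta n$. The new error set $\mathcal B'$ is contained in $\{u:e_u\ge1/2\}$. It therefore again has at most $4\eta n$ nodes.

**Removing the adversary.** The true labeling is feasible in (2), with $T^*_{uv}=\mathbf 1\{z_u=z_v\}$. As in [5], $(G_{uv}-A_{uv})(T^*_{uv}-T_{uv})\ge0$, because $0\le T_{uv}\le1$. Optimality therefore implies
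$$\sum_{u,v}A_{uv}\,\omega_u\omega_v\,(T^*_{uv}-T_{uv})\le0 .\tag{6}$$

For each pair $u,v$, the numbers $H_{ua,vb}$ form a probability distribution on pairs of labels, with marginals $x_u$ and $x_v$. If $z_u=z_v$, the two labels differ whenever exactly one is wrong, so
$$1-T_{uv}\ge e_u+e_v-2Q_{uv}.$$
If $z_u\ne z_v$, they can agree only if one node takes the other's true label or both are wrong, so
$$T_{uv}\le x_{uz_v}+x_{vz_u}+Q_{uv}.$$
Substituting in (6) and using $\omega_u\le1$,
$$\sum_u\omega_u\sum_{b\ne z_u}x_{ub}\Big(\sum_{v\in C_{z_u}}A_{uv}\omega_v-\sum_{v\in C_b}A_{uv}\omega_v\Big)\le\langle A,Q\rangle .$$

**Contraction.** Outside $\mathcal B$ we have $\omega_v=w_{z_v}$. So the expression in parentheses is at least $\mu_u-(A\mathbf 1_{\mathcal B})_u$. Put $\mathcal E=\sum_u\theta_ue_u$ and $f=\max\{e,\mathbf 1_{\mathcal B}\}$. Since $\mu_u\ge\sigma\theta_u-(\sigma\theta_u-\mu_u)_+$,
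$$\frac{\beta\sigma}2\,\mathcal E\le U+\langle A,Q\rangle+\langle A,ff^\top\rangle .$$
We have $\sum_uf_u\le6\eta n$, so Lemma C.1 applies to both $Q$ and $ff^\top$ with this $f$. Writing $U'=U+4ne^{-2np}$, we obtain
$$\frac{\beta\sigma}2\,\mathcal E\le U'+\frac{\beta\sigma}{16}\big(\mathcal E+\theta(\mathcal B)\big).$$
It follows that
$$\theta(\mathcal B')\le2\mathcal E\le\frac27\,\theta(\mathcal B)+\frac{32U'}{7\beta\sigma}.$$
After $n$ rounds, the error is at most
$$\frac1{\theta_0}\Big(2\cdot3^{-n}+\frac{28e^{-2np}}{\beta\sigma}\Big)+\frac{7U}{\theta_0\beta\sigma n}.$$
By Jensen's inequality, $R_\varepsilon\ge e^{-2I}\ge e^{-np}\ge e^{-n/2}$. So the first term is at most $R_\varepsilon/2$ for large $d_0$. By Lemma C.2 and Markov's inequality, the second exceeds $R_\varepsilon/2$ with probability $O(1/(np))$. ∎

### C.4 Completing the Proof

Take $\eta$ from Proposition C.3, and let $L\ge\max\{2,1/\theta_0\}$ be a large constant. At most $2n/L$ nodes have weight above $L$. Put $\delta_0=\min\{\xi/2,1/L\}$ and
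$$m=\lfloor(1-\delta_0)n/k-2n/L\rfloor .$$
A core then exists, and $\delta\le(3k+1)/L$ when $n\ge L$. Choosing first $L$ and then $d_0$ large makes the bound of Theorem 4.1 at most $\eta$. Proposition C.3 holds for all initial labelings simultaneously, so it applies to the output of that theorem. ∎

## D Proof of Corollary 4.3

With probability $1-o(1)$, we have $\max_u\theta_u\le n^{0.4}$ and $\sum_u\theta_u^2=O(n)$, and every $n_a$ and $\theta(C_a)$ is $(1+o(1))n/k$. The graph may be defined arbitrarily on the negligible event that some $p\theta_u^2>1/2$.

**Above the threshold.** Theorem 4.2 applies with $\alpha=1$. For small $\varepsilon$ we have $nR_\varepsilon\to0$, so no node is misclassified.

**Below the threshold.** Choose $\theta_1>\theta_0$ such that $\kappa:=\theta_1(\sqrt{\bar p}-\sqrt{\bar q})^2/k<1$. Condition on typical weights, and fix a set $S$ of $\lfloor n/\log^2n\rfloor$ nodes of weight at most $\theta_1$.

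Generate the edges inside $S$ in two steps. First mark each pair with probability $p\Theta_{uv}$, independently of the labels. Then keep a marked pair with probability $1$ if its labels agree, and with probability $q/p$ otherwise. Let $S_0\subseteq S$ consist of the nodes in no marked pair. A node of $S$ lies outside $S_0$ with probability $O(1/\log n)$, so $|S_0|\ge|S|/2$ with probability $1-o(1)$.

Reveal the marks and all labels outside $S_0$. With probability $1-o(1)$, $\theta(C_a\setminus S)=(1+o(1))n/k$ for every $a$. Given the revealed data, the pairs consisting of $z_u$ and the neighborhood of $u$, for $u\in S_0$, are independent of each other and of the remaining edges. Exact recovery determines all these labels. Its probability is thus at most $\prod_{u\in S_0}(1-\epsilon_u)$, where $\epsilon_u$ is the Bayes error for $z_u$.

Let $\nu_a$ be the law of the neighborhood of $u$ given $z_u=a$. Put $\mathcal A=\sum\sqrt{\nu_1\nu_2}$, $\nu=\sqrt{\nu_1\nu_2}/\mathcal A$ and $\mathcal L=\log(\nu_1/\nu_2)$. By Jensen's inequality,
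$$k\epsilon_u\ge\sum\min\{\nu_1,\nu_2\}=\mathcal A\,\mathbb E_\nu e^{-|\mathcal L|/2}\ge\mathcal A\,e^{-\mathbb E_\nu|\mathcal L|/2}.$$
Here $p\Theta_{uv}\to0$ uniformly in $v$. Each $v\in(C_1\cup C_2)\setminus S$ contributes a factor $1-(1+o(1))\Theta_{uv}(\sqrt p-\sqrt q)^2/2$ to $\mathcal A$, and all other nodes contribute $1$. Hence $\mathcal A\ge n^{-\kappa-o(1)}$.

Under $\nu$, the edges from $u$ to $(C_1\cup C_2)\setminus S$ are independent, with probabilities $(1+o(1))\sqrt{pq}\,\Theta_{uv}$. The expected contribution of such a node $v$ to $\mathcal L$ is
$$\pm\,\Theta_{uv}\big(\sqrt{pq}\log(p/q)-(p-q)+o(p)\big),$$
with opposite signs on $C_1$ and $C_2$. The leading terms cancel, so $\mathbb E_\nu\mathcal L=o(\log n)$. Also $\mathrm{Var}_\nu\mathcal L=O(\log n)$, and hence $\mathbb E_\nu|\mathcal L|=o(\log n)$.

Thus $\epsilon_u\ge n^{-\kappa-o(1)}$ uniformly over $S_0$. The success probability is at most $\exp(-n^{1-\kappa-o(1)})+o(1)\to0$. ∎

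## E Proof of Theorem 5.1

Absorbing $\sqrt{B_{aa}}$ into the weights of $C_a$ changes $L$ by a constant factor. So we may assume $B_{aa}=1$ for all $a$.

**Sufficiency.** Let $\rho=\max\{1/2,\max_{a\ne b}B_{ab}\}<1$. The graph can be coupled as a monotone modification of the model with parameters $p$ and $\rho p$. Apply Theorem 4.1 with $m=n_{\min}$, for which $\delta\to0$.

**Necessity.** It suffices to find two admissible models with the same law of $G$ whose partitions are at distance $\Omega(1)$. By the triangle inequality for $\mathrm{err}$, any estimator then has error $\Omega(1)$ with probability at least $1/2$ in one of them.

*Case 1: $B_{ab}\ge1$ for some $a\ne b$.* Take all weights equal to one. The adversary keeps each edge between $C_a$ and $C_b$ with probability $1/B_{ab}$, and deletes all other between-community edges. The law of $G$ is then invariant under permutations of $C_a\cup C_b$. Exchanging $\lfloor\min\{n_a,n_b\}/3\rfloor$ nodes between the two communities gives the second model.

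*Case 2: all off-diagonal entries are below one, and $\pi$ is not uniform.* Say $\pi_1<\pi_2$, and write $b=B_{12}\in(0,1)$. Let $S=C_1$, and split $C_2=T\cup S'$ with $|S'|=n_1$. Give weight $b$ to the nodes of $S'$, weight
$$x=1+\frac{(1-b)n_1}{n_2-n_1}$$
to the nodes of $T$, and weight $1$ to all others. These weights are bounded above and below, and their mean is one in every community.

The adversary deletes all edges leaving $C_1\cup C_2$. It also adds independent edges inside $S'$ to raise the edge probability there to $p$. In the order $S,T,S'$, the edge probabilities change as follows:
$$p\begin{bmatrix}1&bx&b^2\\bx&x^2&bx\\b^2&bx&b^2\end{bmatrix}\quad\longrightarrow\quad p\begin{bmatrix}1&bx&b^2\\bx&x^2&bx\\b^2&bx&1\end{bmatrix}.$$
The second matrix is unchanged when $S$ and $S'$ are exchanged. The same law therefore arises from the communities $S'$ and $T\cup S$. The sets $T$ and $S'$ are joined in one partition and separated in the other, so the partitions are at distance at least $\min\{n_1,n_2-n_1\}/n=\Omega(1)$. ∎

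## F Proof of Theorem 5.2

Take $\eta$ from Proposition C.3, which does not assume balance, and $\delta_0=\xi/2$. It suffices to find a list containing a labeling of error at most $\eta$. We then refine every member that uses all $k$ labels.

We first assume that $p$ is known. For the construction of the list, we may take $q=\rho p$ by Appendix A. Choose a constant $L\ge\max\{2,1/\theta_0\}$ with $2/L\le\min\{\eta,\beta\}/2$. Let $K$ be the set of nodes of weight at most $L$, and let $K_a=K\cap C_a$. Then
$$|K|\ge(1-\eta/2)n,\qquad\theta(K_a)\ge\beta n/(2L).$$
Assume the event of Lemma A.1 for this $K$.

**A bounded approximation of the graph.** Put $\Lambda=2L^2$. For $j\ge0$, let $\mathcal F_j$ be the minimum of the convex function
$$\mathcal F(V)=\frac1p\langle G,\Lambda J-V\rangle+\frac12\|V\|_F^2$$
over all matrices $V$, not necessarily symmetric, with $0\le V\le\Lambda J$ and $\gamma_2(V)\le3^j\Lambda$. These values are nonincreasing. They lie in $[0,\Lambda^2n^2/2]$ for every $G$, because $V=\Lambda J$ is feasible.

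We use an energy increment argument, as in regularity lemmas [24]. Let $t\in(0,1)$ be a small constant, chosen below. Some $j\le1/t^2$ satisfies
$$\mathcal F_j-\mathcal F_{j+1}\le t^2\Lambda^2n^2/2 .$$
The algorithm finds such a $j$ and a minimizer $V$ at level $j$. Put $\Gamma=3^j\Lambda$, which is bounded by a constant.

Call a matrix $D$ *admissible* if:

- it is supported on $K\times K$, nonnegative within communities and nonpositive between them;
- $0\le V+D\le\Lambda J$ and $\gamma_2(D)\le2\Gamma$.

For admissible $D$, the matrix $V+tD$ is feasible at level $j+1$. Hence
$$-t^2\Lambda^2n^2/2\le\mathcal F(V+tD)-\mathcal F(V)\le-t\langle G/p-V,D\rangle+t^2\Lambda^2n^2/2 .$$
The sign conditions and Lemma A.1 give $\langle G,D\rangle\ge\langle A,D\rangle\ge\langle P,D\rangle-2\Gamma\tau(p)$. Thus, for large $d_0$,
$$\langle P/p-V,D\rangle\le2t\Lambda^2n^2 .\tag{7}$$

**Two admissible directions.** For $S\subseteq K_a$, define $D$ on $S\times K_a$ by
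$$D_{uv}=\frac{L^2(\Lambda-V_{uv})}{\Lambda-\Theta_{uv}},$$
and let it be zero elsewhere. On this rectangle, the factor $L^2/(\Lambda-\Theta_{uv})=\frac12\sum_{i\ge0}(\Theta_{uv}/\Lambda)^i$ lies in $[0,1]$. Its $\gamma_2$-norm is at most $1$, since the $i$-th power is a rank-one matrix with entries at most $2^{-i}$. Also $\gamma_2(\Lambda J-V)\le2\Gamma$. So $D$ is admissible, and
$$(\Theta_{uv}-V_{uv})D_{uv}=L^2(\Theta_{uv}-V_{uv})+\frac{L^2(\Theta_{uv}-V_{uv})^2}{\Lambda-\Theta_{uv}}\ge L^2(\Theta_{uv}-V_{uv}).$$

For $S\subseteq K\setminus K_a$, instead define $D_{uv}=-V_{uv}/(L^2\Theta_{uv})$ on $S\times K_a$. The factor $1/(L^2\Theta_{uv})$ has rank one and entries in $[0,1]$, so $D$ is admissible. Here
$$(\rho\Theta_{uv}-V_{uv})D_{uv}=\frac{\rho}{L^2}(V_{uv}-\rho\Theta_{uv})+\frac{(V_{uv}-\rho\Theta_{uv})^2}{L^2\Theta_{uv}}\ge\frac\rho{L^2}(V_{uv}-\rho\Theta_{uv}).$$

Since $\rho\ge1/2$, inequality (7) yields
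$$\begin{aligned}\sum_{S\times K_a}(\Theta_{uv}-V_{uv})&\le16L^6tn^2&&\text{for all }S\subseteq K_a,\\ \sum_{S\times K_a}(V_{uv}-\rho\Theta_{uv})&\le16L^6tn^2&&\text{for all }S\subseteq K\setminus K_a .\end{aligned}\tag{8}$$

**Rows from different communities are separated.** Let $y_{ua}=\sum_{v\in K_a}V_{uv}/\theta(K_a)$ and $\nu=\lambda/(4L)$. Call $u\in K_a$ *good* if $y_{ua}\ge\theta_u-\nu$ and $y_{ub}\le\rho\theta_u+\nu$ for every $b\ne a$. Apply (8) to the sets of nodes that violate these conditions. It shows that at most $256kL^8tn/(\lambda\beta)$ nodes of $K$ are not good. Choose $t$ so that this is at most $\eta n/2$.

For good $u\in K_a$ and $u'\in K_b$ with $a\ne b$,
$$(y_{ua}-y_{u'a})+(y_{u'b}-y_{ub})\ge\lambda(\theta_u+\theta_{u'})-4\nu\ge\lambda/L .$$
Consequently $\|V_u-V_{u'}\|_1\ge3\kappa n$, where $\kappa=\beta\lambda/(6L^2)$.

**Constructing the list.** Greedily choose a maximal set of rows of $V$ at pairwise $\ell_1$-distance at least $\kappa n$, and assign each node to its nearest chosen row. The resulting cells have diameter less than $2\kappa n$, so no cell contains good nodes from two communities. Output all labelings that are constant on cells. One of them is correct on every good node, and so has error at most $\eta$.

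It remains to bound the number of cells. Write $V_{uv}=\langle a_u,b_v\rangle$ with $\|a_u\|\le\Gamma$ and $\|b_v\|\le1$. The matrix $\frac1n\sum_vb_vb_v^\top$ has trace at most $1$. Let $\Pi$ project onto its top $r=\lceil8\Gamma^2/\kappa^2\rceil$ eigenvectors, so that the remaining eigenvalues are at most $1/r$. For any two chosen rows,
$$\kappa^2\le\frac1n\|V_u-V_{u'}\|_2^2\le\|\Pi(a_u-a_{u'})\|^2+\frac{4\Gamma^2}r .$$
The corresponding points $\Pi a_u$ are therefore $\kappa/2$-separated in an $r$-dimensional ball of radius $\Gamma$. There are at most $(1+4\Gamma/\kappa)^r$ of them, so the list has constant size.

If $p$ is unknown, run the construction with $2L$ for every candidate $4^i/n\le1$, and take the union of the lists. By the rescaling in Appendix A, the analysis applies to one of these $O(\log n)$ runs, with the same set $K$. ∎
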